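# Depth Versus Channel Rank in Universal Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zero-padded convolutional neural networks are known to approximate all continuous tensor-to-tensor maps in two extreme regimes: small depth with unlimited channels, and few channels with unlimited depth. We determine the trade-off between these regimes. Suppose that the data lie on a $D$-dimensional cubic grid of side $n$, the kernels have side $2k+1$, and $n\ge 100k$. Let $\ell=\lceil (n-1)/k\rceil$ be the first depth at which every output sees every input. The rank of a layer is the number of independent linear combinations of its input channels that it reads. For every non-polynomial continuous activation function and every $e\ge0$, we prove that the minimum rank for uniform universal approximation at depth $\ell+e$ is

$$\Theta\Big(\max\{1,\;n/(e+1)\}^{D-1}\Big).$$

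The constants depend only on $D$, $k$ and the numbers of input and output channels. Thus sequences need only bounded rank at the optimal depth, whereas square images need rank of order $n$. For a generic continuous activation function, the same formula gives the minimum number of channels, provided that $n$ is large and $e\ge n^{\eta}$ for a fixed $\eta>0$. When $D=1$, it is enough that $e$ exceed a constant.

**Keywords:** Convolutional Neural Network, Universal Approximation, Depth–Width Trade-off, Kolmogorov Superposition

## 1. Introduction

A fully convolutional neural network (CNN) maps an array to an array of the same spatial shape, as required in segmentation (Long et al., 2015) and image restoration. Its depth limits how far information travels, and its channels limit how much information travels at once. Many architectures economize on the second resource by projecting onto a few channels before each spatial convolution, through bottleneck blocks (He et al., 2016) or low-rank kernels (Kim et al., 2016). It is therefore natural to ask how much of each resource is needed for the universal property, the ability to approximate every continuous map.

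Hwang and Kang (2022) showed that zero padding gives CNNs this property, and they treated the two resources separately. For sequences of length $n\ge4$ and kernels of size three, the minimum depth is $n-1$ if the channels are unlimited. With $c_x$ input and $c_y$ output channels, $c_x+c_y+2$ channels suffice if the depth is unlimited. Their first construction carries a number of translated copies of the input that grows with $n$. Their second sends data across the grid a number of times that grows with the accuracy. Neither tells us whether a universal CNN can be economical in both respects.

We answer this question, up to constant factors, for cubic grids of every dimension $D$ and kernels of every odd side $2k+1\ge3$. A ReLU network with a fixed number of layers and channels has a bounded number of linear pieces, so it is never universal. For ordinary activation functions we therefore bound the *rank*, the size of the bottleneck in front of each convolution, and let the number of activated channels grow. For activation functions that permit universal networks of fixed size, we bound the number of channels itself.

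Let $n\ge100k$ be the side of the grid, and let $\ell=\lceil(n-1)/k\rceil$. No network of depth below $\ell$ connects opposite corners. Our results, all for the uniform norm, are as follows.

- For every non-polynomial continuous activation function and every $e\ge0$, the minimum rank at depth $\ell+e$ is of order $\max\{1,n/(e+1)\}^{D-1}$ (Theorem 10).
- Sequences and images therefore behave differently. For $D=1$, the optimal depth is attained with a rank independent of $n$. For $n\times n$ images and $3\times3$ kernels, rank $r$ and depth $n-1+e$ require $r(e+3)\ge n/4$, and this is sufficient up to the constant.
- For a generic continuous activation function, the same law holds for the number of channels when $n$ is large and $e\ge n^\eta$ (Theorem 13). In particular, for fixed $0<\epsilon\le1$ and large $n$, one finite architecture with at most $(1+\epsilon)\ell$ layers and $O(\epsilon^{1-D})$ channels is universal. If the activation function may depend on the target, that architecture represents every continuous map on a compact set exactly.

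The lower bound comes from the thin tube of neurons that both see one corner of the input and influence the opposite corner of the output. The whole input must enter this tube. For the upper bound, we stream the input along the tube, past small cubes that compute without slowing the stream.

## 2. Related Works

Leshno et al. (1993) proved that two-layer perceptrons with a continuous activation function are universal exactly when that function is not a polynomial. The minimum width of deep perceptrons has been studied by Hanin and Sellke (2017), Kidger and Lyons (2020), and recently Chu and Weinkove (2026), among others. Depth is unrestricted in these width results.

For CNNs, Zhou (2020) treated scalar outputs, while Petersen and Voigtlaender (2020) and Yarotsky (2022) treated equivariant maps. The closest work to ours is that of Hwang and Kang (2022), whose later version also covers several spatial dimensions. Li, Lin and Shen (2022) obtained $L^p$ approximation of equivariant maps with a constant number of channels. Cai and Tai (2026) characterized universal zero-padded convolutional flows with a fixed number of channels. Neither paper bounds the depth independently of the target. Stier (2026) exchanges width for depth in a given network, so the resulting size depends on that network. Maruyama (2026) proved a universality theorem for message passing at a depth equal to the diameter, with a separate state at each site for every source site. On our grid, such a construction keeps order $n^D$ numbers per pixel.

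Universal perceptrons of fixed size come from the superposition theorem of Kolmogorov (1957); see Maiorov and Pinkus (1999), Yarotsky (2021), and Maiti, Michelle and Yang (2024). These networks have no locality constraint. We borrow several ideas from this area. The shifted families of cubes and the iterative correction of the error are Kolmogorov's, and the use of Baire category follows Kahane (1975). Lemma 3 is a variant of the results of Sternfeld (1993) on maps into dendrites, and we prove it in the form needed here. We combine these ideas with erasure coding (Reed and Solomon, 1960) and systolic pipelining (Kung, 1982).

Lower bounds on real-valued communication go back to Abelson (1980). Loukas (2020) used communication arguments to relate the depth and width of graph networks with finite precision. Our hard function is a continuous version of the index function of one-way communication (Kremer, Nisan and Ron, 1999). We replace counting by the Borsuk–Ulam theorem, as in the theory of nonlinear widths (DeVore, Howard and Micchelli, 1989).

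## 3. Notation and Definition

Fix positive integers $D,k,c_x,c_y$. The set of pixels is $\Omega=\{0,\dots,n-1\}^D$, and the set of kernel offsets is $\mathcal K=\{-k,\dots,k\}^D$. For $x\in\mathbb R^{c\times\Omega}$, superscripts index channels and subscripts index pixels, so $x_p\in\mathbb R^c$. We write $\mathbf 1=(1,\dots,1)\in\mathbb Z^D$, and $\|\cdot\|$ is the maximum norm.

- **Zero-Padding Convolutional Layer:** For $t\in\mathbb Z^D$, let $(U_tx)_p=x_{p-t}$ if $p-t\in\Omega$, and $(U_tx)_p=0$ otherwise. A convolutional layer $C:\mathbb R^{c\times\Omega}\to\mathbb R^{c'\times\Omega}$ has the form
$$C(x)_p=\sum_{t\in\mathcal K}W_t\,(U_tx)_p+\delta,\qquad W_t\in\mathbb R^{c'\times c},\quad\delta\in\mathbb R^{c'}.$$
Its *rank* is the dimension of the span of the rows of all the $W_t$. Equivalently, the rank is at most $r$ if $C=C'\circ P$, where $P\in\mathbb R^{r\times c}$ acts at every pixel and $C'$ is a convolutional layer with $r$ input channels.

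- **Convolutional Neural Network:** A CNN of depth $L$ with activation function $\sigma:\mathbb R\to\mathbb R$ is a map
$$C_L\circ\sigma\circ C_{L-1}\circ\cdots\circ\sigma\circ C_1:\mathbb R^{c_x\times\Omega}\to\mathbb R^{c_y\times\Omega}.$$
Its *rank* is the largest rank of a layer. Its *width* is the largest number of channels in a hidden layer. A CNN of width $w$ has rank at most $\max\{c_x,w\}$.

- **Program:** A *step* is a map $\varphi\circ C$, where $C$ is a convolutional layer and $\varphi$ is a continuous map between Euclidean spaces, applied at every pixel. The step is *scalar* if $\varphi$ applies a univariate function to each channel. These functions may differ between channels and may be the identity. A *program* of length $T$ is a composition of $T$ steps, and it is scalar if all its steps are. Its *size* is the largest number of channels present before or after a step. Programs can be lengthened by identity steps, and they can be run in parallel at the cost of adding their sizes.

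- **Identification:** A map $h$ on a set $Y$ *identifies* $y\in Y$ if $h(y')\ne h(y)$ for every $y'\in Y\setminus\{y\}$.

- **Line Map:** Let $\Lambda=I_1\times\cdots\times I_\nu$ be a product of nonempty finite sets. A *line map* $(\mathbb R^a)^\Lambda\to(\mathbb R^b)^\Lambda$ along axis $i$ acts separately on each line parallel to that axis, by a continuous map $(\mathbb R^a)^{I_i}\to(\mathbb R^b)^{I_i}$. Different lines may use different maps.

- **Tile Map:** Take pairwise disjoint cubes of side $s$ in $\Omega$, called tiles. An *$(s,c)$-tile map* $\mathbb R^{c\times\Omega}\to\mathbb R^{c\times\Omega}$ applies a continuous map $\mathbb R^{cs^D}\to\mathbb R^{cs^D}$ to the content of each tile and returns zero elsewhere. Different tiles may use different maps.

## 4. Main Theorem

### 4.1 Problem Formulation

A class of CNNs has the *universal property* if, for every compact $K\subset\mathbb R^{c_x\times\Omega}$, it is dense in $C(K,\mathbb R^{c_y\times\Omega})$ in the uniform norm. Let $r_\sigma(n,L)$ be the least $r$ such that the CNNs of depth $L$ and rank at most $r$ have this property. If no such $r$ exists, set $r_\sigma(n,L)=\infty$. Define $w_\sigma(n,L)$ in the same way with width in place of rank. For integers $e\ge0$, put

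$$\ell=\Big\lceil\frac{n-1}{k}\Big\rceil,\qquad M(n,e)=\max\Big\{1,\frac{n}{e+1}\Big\}^{D-1}.$$

We compare $r_\sigma(n,\ell+e)$ with $M(n,e)$ in Section 4.3, and $w_\sigma(n,\ell+e)$ with $M(n,e)$ in Section 4.4. Constants, including those in $O(\cdot)$, depend only on $D,k,c_x,c_y$ unless a further dependence is indicated.

Besides the theorems of Baire and Tietze, we use three classical results.

- **(Leshno et al., 1993.)** If $\sigma$ is continuous and not a polynomial, the linear span of the functions $y\mapsto\sigma(\langle v,y\rangle+d)$ is dense in $C(Y)$ for every compact $Y\subset\mathbb R^N$.
- **(Kolmogorov, 1957.)** For every compact $Y\subset\mathbb R^N$ there are continuous $\phi_{t,j}:\mathbb R\to\mathbb R$ such that every $f\in C(Y)$ can be written as
$$f(y)=\sum_{t=1}^{2N+1}g_t\Big(\sum_{j=1}^N\phi_{t,j}(y_j)\Big)\tag{1}$$
with continuous $g_t:\mathbb R\to\mathbb R$. The *inner sums* in parentheses do not depend on $f$.
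- **(Borsuk, 1933.)** A continuous map from $\{\xi\in\mathbb R^m:\|\xi\|=1\}$ to $\mathbb R^{m'}$, with $m'<m$, takes the same value at some pair $\xi,-\xi$.

### 4.2 Lemmas

The first lemma reduces the construction of CNNs to the construction of programs.

**Lemma 1** *Let $K$ be compact, and let $F=C\circ\Pi$, where $\Pi$ is a program of length $L-1$ and size $w$, and $C$ is a convolutional layer.*

1. *If $\sigma$ is continuous and not a polynomial, then $F|_K$ is a uniform limit of CNNs of depth $L$ and rank at most $w$.*
2. *If $\Pi$ is scalar, then for some continuous $\sigma$ the map $F|_K$ is exactly a CNN of depth $L$ and width at most $w$.*

**Proof** Write $F=C_L\circ\varphi_{L-1}\circ C_{L-1}\circ\cdots\circ\varphi_1\circ C_1$.

1. Approximate each $\varphi_l$ by a map $y\mapsto P_l\,\sigma(V_ly+d_l)$, on a compact neighborhood of the values that it receives from $K$. By uniform continuity, the compositions converge to $F$ on $K$ as these approximations improve.

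   Absorb $V_l$ and $d_l$ into $C_l$, which does not enlarge the span of its rows. Absorb $P_l$ into $C_{l+1}$, which is possible because a linear map acting at every pixel commutes with each $U_t$. Since $P_l$ has at most $w$ rows, layer $l+1$ has rank at most $w$. The first layer has at most $w$ input channels.

2. The program uses finitely many univariate functions $\chi_1,\chi_2,\dots$, and their arguments stay in some interval $[-B,B]$ with $B>0$. Choose a continuous $\sigma$ with $\sigma(y+3Bj)=\chi_j(y)$ for $|y|\le B$. Then add $3Bj$ to the bias of the channel that uses $\chi_j$. ∎

**Lemma 2** *The following operations are performed by scalar programs.*

1. *The shift $U_v$ of one channel, where $\|v\|\le kT$, with length $T$ and size one.*
2. *The application of a continuous map $\mathbb R^a\to\mathbb R^b$ at every pixel, on a compact set of inputs, with length three and size at most $(a+b)(2a+1)$.*
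3. *The creation of $2D$ channels that do not depend on the input and whose joint value determines the pixel. This takes length $H:=\lfloor n/(2k)\rfloor+2$ and uses $2D+1$ channels.*

**Proof**

1. Write $v$ as a sum of $T$ offsets in $\mathcal K$ whose $i$-th coordinates are zero or have the sign of $v_i$. The resulting path is monotone in each coordinate, so it lies in $\Omega$ whenever its two ends do. The product of the $T$ shifts is therefore $U_v$.

2. Use (1) for each output coordinate. The first step evaluates the $\phi_{t,j}$. The second forms the inner sums and evaluates the $g_t$. The third adds the results.

3. Use a bias to create a channel $\mathbb 1$ equal to one everywhere. Let $u_i$ be the $i$-th coordinate vector. Starting from $\alpha=0$, repeat
$$\alpha\leftarrow U_{ku_i}\alpha+\sum_{t=0}^{k-1}U_{tu_i}\mathbb 1 .$$
After $j$ repetitions, $\alpha_p=\min\{jk,p_i+1\}$. Using $-u_i$ instead gives $\alpha'_p=\min\{jk,n-p_i\}$.

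   Take $j=H-1$, so that $2jk>n$. When $p_i$ increases by one, $\alpha$ increases if $p_i+2\le jk$, and $\alpha'$ decreases if $n-p_i\le jk$. If both conditions failed, we would have $2jk\le n$. Hence $\alpha-\alpha'$ is a strictly increasing function of $p_i$. Treat all $i$ in parallel. ∎

We call the channels in part 3 the *position channels*. Extracting position from zero padding is the central idea of Hwang and Kang (2022). Once these channels are present, a family of continuous maps indexed by the pixel is a single continuous map of the data and the position channels. We may therefore let the maps in a step, and those in part 2, depend on the pixel.

The next three lemmas show that an arbitrary continuous map of a matrix can be computed by rows and columns, with a bounded amount of storage per entry.

**Lemma 3** *Let $Y\subset\mathbb R^N$ be compact, and let $m\ge1$. There are continuous maps $h_1,\dots,h_m:Y\to\mathbb R^2$ such that every $y\in Y$ is identified by all but at most $N$ of them.*

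**Proof** For a continuous map $h$ on $Y$, put $d_h(y)=\max\{\|y-y'\|:h(y')=h(y)\}$. Then $h$ identifies $y$ exactly when $d_h(y)=0$.

**Step 1.** Suppose that each of $E_1,E_2,\ldots\subset Y$ is a finite union of pairwise disjoint nonempty compact sets, called cells, and that the largest diameter of a cell of $E_i$ tends to zero. We claim that there is a continuous $h:Y\to\mathbb R^2$ with $\sup_{E_i}d_h\to0$ along a subsequence. The supremum over an empty set is taken to be zero.

Let $\mathcal H_0$ consist of the continuous maps $Y\to\mathbb R^2$ whose image lies in a finite union of closed segments. Let $\mathcal H$ be its closure in the uniform norm, a nonempty complete metric space. Define

$$\mathcal O_j=\{h\in\mathcal H:\ d_h<1/j\text{ on }E_i\text{ for some }i\ge j\}.$$

For fixed $i$, the condition says that $h(y)\ne h(y')$ on the compact set $\{(y,y')\in E_i\times Y:\|y-y'\|\ge1/j\}$. Thus $\mathcal O_j$ is open. By Baire's theorem, it is enough to show that $\mathcal O_j$ is dense.

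Let $\epsilon>0$, and let $h\in\mathcal H_0$ have its image in a finite union $S$ of segments. Each $p\in S$ is the center of an open disc $\Delta_p$ of radius less than $\epsilon$ such that $S\cap\Delta_p$ is star-shaped about $p$. Let $\gamma<1/j$ be a Lebesgue number of the cover $\{h^{-1}(\Delta_p)\}$ of $Y$.

For a large $i\ge j$, the cells $E$ of $E_i$ have pairwise disjoint open neighborhoods $V_E$ in $Y$ of diameter less than $\gamma$. Choose $p_E\in S$ with $h(V_E)\subset\Delta_{p_E}$. Then choose points $z_E\in\Delta_{p_E}\setminus S$ such that no $z_E$ lies on a segment $[p_{E'},z_{E'}]$ with $E'\ne E$. They can be chosen one at a time, each avoiding finitely many lines.

Take a continuous $u:Y\to[0,2]$ that equals $2$ on $E_i$ and vanishes outside $\bigcup_EV_E$. Put $h'=h$ outside this union. On $V_E$, put

$$h'=\begin{cases}(1-u)\,h+u\,p_E&\text{where }u\le1,\\ (2-u)\,p_E+(u-1)\,z_E&\text{where }u\ge1.\end{cases}$$

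The map $h'$ is continuous and within $2\epsilon$ of $h$. The first formula takes values in $S$, and the second in $[p_E,z_E]$, so $h'\in\mathcal H_0$. It sends $E$ to $z_E$ and takes this value only inside $V_E$. Hence $h'\in\mathcal O_j$, which proves the claim.

**Step 2.** For $1\le q\le m$ and $i\ge1$, let $E_{q,i}$ be the set of points of $Y$ with no coordinate in

$$G_{q,i}=\bigcup_{j\in\mathbb Z}\Big(\frac{mj+q-1}{i},\frac{mj+q}{i}\Big).$$

It is a finite union of disjoint compact sets of diameter less than $m/i$. Apply Step 1 for $q=1,\dots,m$ in turn, each time within the subsequence already selected. This gives maps $h_q$ and one subsequence along which $\sup_{E_{q,i}}d_{h_q}\to0$ for every $q$.

For fixed $i$, the sets $G_{q,i}$ are pairwise disjoint. A point $y$ therefore lies in $E_{q,i}$ for all but at most $N$ values of $q$. Some set of exceptional values occurs for infinitely many $i$ in the subsequence. For every $q$ outside that set, $d_{h_q}(y)=0$. ∎

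**Lemma 4** *Let $K$ be a compact metric space, and let $\Psi_i$ $(i\in I)$ be finitely many continuous maps from $K$ to Euclidean spaces. Suppose that every point is identified by at least $d$ of them. Let $b_i\in\mathbb R^d$ $(i\in I)$ be vectors, any $d$ of which span $\mathbb R^d$. Then every continuous $F:K\to\mathbb R^d$ has the form*

$$F(x)=\sum_{i\in I}g_i(\Psi_i(x))\,b_i$$

*with continuous real functions $g_i$.*

**Proof** Write $|\cdot|$ for the Euclidean norm and $|F|_K=\max_K|F|$. Rescale so that $\sum_i|b_i|^2\le1$. Let $\mu\in(0,1]$ be the least eigenvalue of $\sum_{i\in I'}b_ib_i^T$, minimized over subsets $I'\subset I$ of size $d$. If weights $\omega_i\in[0,1]$ equal one for at least $d$ indices, then

$$\Big|v-\sum_i\omega_i\langle b_i,v\rangle b_i\Big|\le(1-\mu)|v|\qquad(v\in\mathbb R^d).\tag{2}$$

Assume $F\ne0$, and put $\gamma=\mu|F|_K/2$. For $x\in K$, let $N_x=\{x'\in K:|F(x')-F(x)|<\gamma\}$. If $\Psi_i$ identifies $x$, then $\Psi_i(x)$ lies outside the compact set $\Psi_i(K\setminus N_x)$. In that case, choose a continuous function $\beta_{x,i}$ with values in $[0,1]$ that vanishes on this compact set and equals one near $\Psi_i(x)$. Otherwise, put $\beta_{x,i}=0$.

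Each $x$ has a neighborhood on which $\beta_{x,i}\circ\Psi_i=1$ for at least $d$ indices $i$. Choose $x_1,\dots,x_T$ whose neighborhoods cover $K$, and define

$$\beta_i=\sum_{t=1}^T\beta_{x_t,i},\qquad g_i=\frac{\sum_{t=1}^T\beta_{x_t,i}\,\langle b_i,F(x_t)\rangle}{\max\{1,\beta_i\}}.$$

Then $|g_i|\le|F|_K$ everywhere. For each $x$, at least $d$ of the weights $\omega_i(x)=\min\{1,\beta_i(\Psi_i(x))\}$ equal one. Since $\beta_{x_t,i}(\Psi_i(x))>0$ implies $x\in N_{x_t}$, we have

$$\big|g_i(\Psi_i(x))-\omega_i(x)\langle b_i,F(x)\rangle\big|\le\gamma|b_i|.$$

Together with (2), this gives

$$\Big|F-\sum_i(g_i\circ\Psi_i)\,b_i\Big|_K\le(1-\mu/2)\,|F|_K.$$

Apply the same construction to the remainder, and repeat. For each $i$, the successive functions $g_i$ are bounded by a decreasing geometric sequence. Their sums give the required representation. ∎

**Lemma 5** *Let $K\subset(\mathbb R^a)^{I\times J}$ be compact, and let $F:K\to(\mathbb R^a)^{I\times J}$ be continuous. On $K$, the map $F$ is a composition of four line maps, acting in turn on rows, columns, rows and columns. The numbers of reals per entry are successively $a,\ 4a,\ 16a,\ 3a,\ a$.*

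**Proof** Rows are indexed by $i\in I$ and columns by $j\in J$.

**First map (rows).** Regard the $a|J|$ numbers in a row as the coefficients of a polynomial of degree less than $a|J|$. Evaluate it at $4a|J|$ fixed distinct points, and store $4a$ values in each entry. Let $y^j(x)\in\mathbb R^{4a|I|}$ be column $j$ of the result. By interpolation, any collection of at least $|J|/4$ of these columns determines $x$.

**Second map (columns).** Let $Y$ be a compact set containing every $y^j(x)$ with $x\in K$. Apply Lemma 3 with $N=4a|I|$ and $m=8a|I|$. Collect the resulting maps in groups of $8a$, obtaining $\psi_i:Y\to\mathbb R^{16a}$ for $i\in I$. A group fails to identify a point only if all its members fail. Hence each point of $Y$ is identified by at least half of the $\psi_i$. Extend these maps continuously to the whole space, and store $\psi_i(y^j(x))$ in entry $(i,j)$.

Let $\Psi_i(x)$ be row $i$ of the new array. Fix $x\in K$, and call entry $(i,j)$ good if $\psi_i$ identifies $y^j(x)$ within $Y$. At least half of all entries are good. If $\theta$ is the fraction of rows with at least $|J|/4$ good entries, then

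$$\tfrac12\le\theta+\tfrac14(1-\theta),$$

so $\theta\ge1/3$. For such a row, $\Psi_i(x')=\Psi_i(x)$ forces $y^j(x')=y^j(x)$ for at least $|J|/4$ columns, and thus $x'=x$. Every point of $K$ is therefore identified by at least $d=\lceil|I|/3\rceil$ of the maps $\Psi_i$.

**Third map (rows).** Let $b_i=(1,\tau_i,\dots,\tau_i^{d-1})$ with distinct reals $\tau_i$. Column $j$ of $F(x)$ contains $a|I|\le3ad$ numbers. After adding zeros, split it into vectors $F_{j,\alpha}(x)\in\mathbb R^d$ for $1\le\alpha\le3a$. By Lemma 4,

$$F_{j,\alpha}(x)=\sum_{i\in I}g_{i,j,\alpha}(\Psi_i(x))\,b_i.\tag{3}$$

Store the $3a$ numbers $g_{i,j,\alpha}(\Psi_i(x))$ in entry $(i,j)$. They depend only on row $i$.

**Fourth map (columns).** Formula (3) recovers column $j$ of $F(x)$ linearly from column $j$ of the current array. ∎

**Corollary 6** *Let $\Lambda$ have $\nu$ axes. Every continuous map from a compact subset of $(\mathbb R^a)^\Lambda$ to $(\mathbb R^a)^\Lambda$ is a composition of at most $4^{\nu-1}$ line maps with at most $16^{\nu-1}a$ reals per entry. The sequence of axes depends only on $\nu$.*

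**Proof** For $\nu=1$, use Tietze's theorem. For $\nu>1$, apply Lemma 5 with $I=I_1$ and $J=I_2\times\cdots\times I_\nu$. The two column maps are line maps along the first axis. Each of the two row maps acts separately on slices with $\nu-1$ axes. Pad their entries with zeros to $16a$ reals, and apply the induction hypothesis to all slices at once. The number of line maps is at most $2+2\cdot4^{\nu-2}\le4^{\nu-1}$. ∎

We can now evaluate an arbitrary map on a tile in a time proportional to its side.

**Lemma 7** *Assume that the position channels are present and that the input ranges over a compact set.*

1. *Every $(s,c)$-tile map is computed by a program of length $O(s)$ and size $O(c)$.*
2. *If $c=v^\nu$ for positive integers $v,\nu$, it is also computed by a scalar program of length $O_\nu(s+v)$ and size $O_\nu(c)$.*

**Proof** We begin with part 2. View the content of a tile as an array of reals with $D$ spatial axes of length $s$ and $\nu$ channel axes of length $v$. By Corollary 6, its map is a composition of $O_\nu(1)$ line maps with $B=O_\nu(1)$ reals per entry, padded with zeros if necessary. The sequence of axes is the same for all tiles, and the arrays occupy $Bc$ channels. It remains to perform one line map, along an axis of length $m$, in $O(m)$ scalar steps of size $O_\nu(c)$.

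Let $y_1,\dots,y_m\in\mathbb R^B$ be the entries of a line, and let $y'_1,\dots,y'_m$ be the desired output. Apply (1) to its $Bm$ variables. There are at most $3Bm$ inner sums, and we allot at most $3B$ of them to each entry. Grouping terms gives

$$z_i=\sum_{j=1}^m\Phi_{i,j}(y_j)\in\mathbb R^{3B},\qquad y'_i=\sum_{j=1}^mG_{i,j}(z_j),$$

with continuous $\Phi_{i,j}$ and $G_{i,j}$.

We evaluate the first formula in $2m-1$ rounds, one for each value of $i-j$. For a spatial axis, two copies of the array move in opposite directions, one pixel at a time, and bring $y_j$ to entry $i$. For a channel axis, a convolutional layer copies the appropriate channels. In each round, entry $i$ applies $\Phi_{i,j}$ to the value received and adds the result to an accumulator. It applies the zero map if $j$ is out of range or the pixel lies in no tile.

A round thus consists of $c$ pixel-dependent maps, each with $O_\nu(1)$ inputs and outputs. By Lemma 2, it takes $O(1)$ scalar steps of size $O_\nu(c)$. The second formula is evaluated in the same way.

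For part 1, use a single channel axis of length $c$. A line map along that axis acts within each pixel, so it takes one general step. The spatial axes are treated as above. ∎

### 4.3 The Minimum Rank for the Universal Property at a Given Depth

We first prove the lower bound. The target reads an address at one corner of the grid and reports the addressed value at the opposite corner.

**Proposition 8** *Let $n\ge3$. There are a compact set $K$ and a continuous map $f$ with $\|f\|\le1$ on $K$ that have the following property. If a CNN with any continuous activation function approximates $f$ on $K$ with error less than one, then its depth is $\ell+e$ for some $e\ge0$, and its rank $r$ satisfies*

$$r\ \ge\ \frac1{2Dk^D}\Big(\frac n{e+3}\Big)^{D-1}.\tag{4}$$

**Proof** Put $m=n^D-1$ and $o=(n-1)\mathbf 1$. Let $\tau$ be the first input channel at pixel $0$, and let $\xi\in\mathbb R^m$ list the first input channel at the other pixels. Define $K$ by $1\le\tau\le m$ and $\|\xi\|\le1$, with all other channels zero. Set

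$$f^1_o(\tau,\xi)=\sum_{j=1}^m\xi_j\max\{0,1-|\tau-j|\},$$

and let all other outputs be zero. Then $f_o^1(j,\xi)=\xi_j$ for every integer $j\in[1,m]$.

Consider a CNN of depth $L$ and rank $r$ with error less than one. If $L<\ell$, its output at $o$ does not depend on $\tau$. Taking $\xi_1=1$ and $\xi_2=-1$ gives a contradiction. Hence $L=\ell+e$ with $e\ge0$.

Factor each layer as $C_l=C_l'\circ P_l$, where $P_l$ has $r$ rows. For $0\le l<L$, let $z(l,p)\in\mathbb R^r$ be the output of $P_{l+1}$ at pixel $p$. Let $z(L,p)$ be the output of the network. The state $z(0,p)$ depends only on $x_p$. For $l\ge1$, the state $z(l,p)$ is a continuous function of its predecessors $z(l-1,q)$, where $q\in\Omega$ and $\|q-p\|\le k$.

Call $(l,p)$ *informed* if $\|p\|\le kl$, and *relevant* if $\|o-p\|\le k(L-l)$. A state that is not informed is independent of $\tau$. Predecessors of relevant states are relevant. Define

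$$\mathcal B=\{(l,p)\text{ relevant}:\ 0\le l<L,\quad kl<\|p\|\le k(l+2)\}.$$

The states in $\mathcal B$ form a continuous map $\xi\mapsto\Gamma(\xi)\in\mathbb R^{r|\mathcal B|}$ that does not involve $\tau$. Every predecessor of an informed relevant state is either informed and relevant, or belongs to $\mathcal B$. The only informed pair with $l=0$ is $(0,0)$. By induction on $l$, every informed relevant state is a function of $(\tau,\Gamma(\xi))$. This includes $z(L,o)$.

Suppose that $r|\mathcal B|<m$. By the Borsuk–Ulam theorem, $\Gamma(\xi)=\Gamma(-\xi)$ for some $\xi$ with $\|\xi\|=1$. Choose $j$ with $|\xi_j|=1$. The network gives the same output at $o$ on $(j,\xi)$ and $(j,-\xi)$, while the targets differ by two. This is a contradiction, so

$$r|\mathcal B|\ge n^D-1\ge(n-1)n^{D-1}.\tag{5}$$

It remains to count $\mathcal B$. If $(l,p)\in\mathcal B$, then $kl<n-1$, so $l$ takes at most $n-1$ values. Relevance and the inequality $k\ell<n-1+k$ give

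$$p_i\ge n-1-k(L-l)>kl-k(e+1)\qquad\text{for every }i.$$

Thus each coordinate has at most $k(e+3)$ possible values. Moreover, some coordinate takes one of the $2k$ values in $(kl,k(l+2)]$. Therefore

$$|\mathcal B|\le2Dk^D(n-1)(e+3)^{D-1},$$

and (4) follows from (5). ∎

The relevant informed states lie in a tube of thickness $O(e+1)$ around the diagonal. The next proposition shows that such a tube is enough for the whole computation. Its essential feature is that the delay $\lambda$ of a tile map is paid only twice, however many tile maps are used.

**Proposition 9** *There is a constant $A_1\ge1$ with the following property. Let $s,c,\lambda,w$ be integers with*

$$1\le s\le\frac n{100k},\qquad w\ge c\ge A_1(n/s)^{D-1}.$$

*Assume one of the following.*

- *(a) $\lambda\ge1$, and, given the position channels, every $(s,c)$-tile map is computed on any compact set by a program of length $\lambda-1$ and size at most $w$.*
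- *(b) $s=1$ and $\lambda=0$.*

*Then every continuous $f:K\to\mathbb R^{c_y\times\Omega}$ on a compact set $K\subset\mathbb R^{c_x\times\Omega}$ equals $C\circ\Pi$ on $K$, where $C$ is a convolutional layer and $\Pi$ is a program of length $\ell-1+2\lambda$ and size $O((1+\lambda/s)w)$. If (a) holds with scalar programs, then $\Pi$ is scalar.*

**Proof**

**Step 1. Reduction to one orthant.** Let $\pi(p)$ be the pixel obtained by clamping each coordinate of $p$ to $[k,n-1-k]$. For $t\in\mathcal K$, define $\tilde f^{\,t}(x)\in\mathbb R^{c_y\times\Omega}$ by

$$\tilde f^{\,t}_q=\begin{cases}f_{q+t}&\text{if }q+t\in\Omega\text{ and }\pi(q+t)=q,\\0&\text{otherwise.}\end{cases}$$

Then $f=\sum_{t\in\mathcal K}U_t\tilde f^{\,t}$, and the final layer $C$ can form this sum. The array $\tilde f=(\tilde f^{\,t})_t$ has $c'=(2k+1)^Dc_y$ channels. It is a sum of $2^D$ arrays, each supported on a reflected copy of

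$$\Omega^+=\{p\in\Omega:(n-1)/2\le p_i\le n-1-k\text{ for all }i\}.$$

Conjugating a program by a reflection of $\Omega$ gives another program. We may therefore treat the $2^D$ parts in parallel, and consider only a map $g$ with $c'$ output channels supported on $\Omega^+$. It is enough to produce groups of channels whose sum is $g(x)$, since $C$ can add them.

**Step 2. Cubes and runs.** Let $H$ be as in Lemma 2, so that $n/2<kH\le n/2+2k$. Put $R=\lfloor n/(20ks)\rfloor$. Then $R\ge5$ and $n/(ks)\le24R$. Along the diagonal, place the disjoint cubes

$$Q_j=k(H+js)\mathbf 1+\{0,\dots,s-1\}^D,\qquad0\le j\le3R.$$

All their coordinates are at most $n/2+2k+3n/20+s\le0.7n$, so they lie in $\Omega$.

Next, partition $\mathbb Z^D$ into the cubes $b+\{0,\dots,s-1\}^D$ with corners $b\in s\mathbb Z^D$, and keep those that meet $\Omega$. A *run* is a sequence of at most $R$ such cubes, each obtained from the preceding one by adding $ks\mathbf 1$. There are at most $Dk\lceil n/s\rceil^{D-1}$ maximal progressions with this increment. Each contains at most $\lceil n/(ks)\rceil\le24R$ cubes. We can therefore divide the cubes into $\rho=O((n/s)^{D-1})$ runs. Since $Rs\ge n/(24k)$, a sufficiently large $A_1$ ensures

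$$c\ge\rho\max\{c_x,c'\},\qquad Rcs^D\ge2c_xn^D+1.\tag{6}$$

**Step 3. Gathering the input.** Reserve $c$ channels, called the *input stream*, and give each run its own copy of $x$ in them. If the first cube of a run has corner $b$, shift that copy by $kH\mathbf 1-b$. Since $0\le b_i<2kH$, this takes $H$ steps. The position channels are created at the same time.

The cubes of each run have now been moved onto $Q_0,Q_1,\dots$, in order. For $0\le j<R$, let $X_j\in\mathbb R^{cs^D}$ be the content of the input stream on $Q_j$. Every entry of $x$ occurs in at least one $X_j$, at a place independent of $x$.

**Step 4. A block superposition.** We arrange the desired output similarly. In each run, the cubes that meet $\Omega^+$ are consecutive. Number them $0,1,\dots$ from the last to the first. Allot $c'$ channels to each run. In those channels, let $Y_j\in\mathbb R^{cs^D}$ hold the restriction of $g(x)$ to cube number $j$ of the run. All entries of $Y_0,\dots,Y_{R-1}$ not specified in this way are zero.

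Apply (1) to the $c_xn^D$ entries of $x$. By (6), the inner sums fit into $R$ blocks $Z_R,\dots,Z_{2R-1}\in\mathbb R^{cs^D}$. Assign each entry of $x$ to one block $X_j$ that contains it. Each entry of each $Y_j$ is a continuous function of $x$. Grouping the terms of (1) therefore gives continuous maps $\Phi_{q,j}$ and $G_{j,q}$ with

$$Z_q=\sum_{j=0}^{R-1}\Phi_{q,j}(X_j),\qquad Y_j=\sum_{q=R}^{2R-1}G_{j,q}(Z_q).\tag{7}$$

**Step 5. The pipeline.** Count time in steps from the end of Step 3. Reserve $c$ channels for a stationary *accumulator* and $c$ channels for an *output stream*, both initially zero. At each step, shift both streams by $k\mathbf 1$. They advance by one cube every $s$ steps.

A tile map applied to the channels present at time $\tau$ can be added to other channels at time $\tau+\lambda$. In case (a), we run its program in separate channels and add the result in the next step. In case (b), the tile map acts within pixels, so we include it in the map $\varphi$ of step $\tau$. In that case $\varphi$ updates the accumulator before it updates the output stream.

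For every $R\le q<2R$ and $0\le j<R$, perform two operations.

1. At time $(q-j)s$, the block $X_j$ lies on $Q_q$. Apply $\Phi_{q,j}$ to it, and add the result to the accumulator on $Q_q$ at time $(q-j)s+\lambda$.
2. At time $(q+j)s+\lambda$, apply $G_{j,q}$ to the accumulator on $Q_q$. Add the result to the output stream on $Q_q$ at time $(q+j)s+2\lambda$.

By (7), the accumulator on $Q_q$ equals $Z_q$ from time $qs+\lambda$ onward. The second operation therefore contributes $G_{j,q}(Z_q)$.

We stop at time $3Rs+2\lambda$. All operations have finished by then, because $q+j<3R$. The contribution $G_{j,q}(Z_q)$ has advanced by $3R-q-j$ cubes, so it lies on $Q_{3R-j}$ whatever the value of $q$. By (7), the output stream holds $Y_j$ on $Q_{3R-j}$ for $0\le j<R$, and it is zero elsewhere.

Operations of the same kind that start at the same time use distinct cubes, so they form one tile map. Tile maps of each kind start at least $s$ steps apart. At most $2(1+\lambda/s)$ of them are running at once, and their working channels can be reused. The size is therefore $O((1+\lambda/s)w)$.

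**Step 6. Distributing the output.** Put $T=H+3Rs$. For each run meeting $\Omega^+$, let $b$ be the corner of its cube number $0$ in the numbering of Step 4. Shift its channels in the output stream by $b-kT\mathbf 1$. This moves every block to its proper cube, and the sum over the runs is then $g(x)$.

We check that $\ell-1-T$ steps suffice. Since the cube meets $\Omega^+$,

$$0.49n\le b_i\le n-1-k\le k(\ell-1).$$

The upper bound gives $b_i-kT\le k(\ell-1-T)$. Also $kT\le0.7n$ and $k(\ell-1)\ge0.98n$, so

$$kT-b_i\le0.21n<0.28n\le k(\ell-1-T).$$

Lemma 2 therefore applies. The total length is

$$H+(3Rs+2\lambda)+(\ell-1-T)=\ell-1+2\lambda.$$

Apart from the tile maps, all operations are affine. This proves the last assertion as well. ∎

Propositions 8 and 9 together determine the minimum rank at every depth.

**Theorem 10** *There is a constant $A=A(D,k,c_x,c_y)$ with the following property. Let $n\ge100k$, and let $\sigma$ be continuous and not a polynomial. Then $r_\sigma(n,L)=\infty$ for $L<\ell$, and for every integer $e\ge0$,*

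$$\frac1A\,M(n,e)\ \le\ r_\sigma(n,\ell+e)\ \le\ A\,M(n,e).$$

**Proof** The first assertion and the lower bound follow from Proposition 8, since $e+3\le3(e+1)$ and a network of rank zero is constant.

For the upper bound, part 1 of Lemma 7 gives a positive integer constant $A_2$ such that assumption (a) of Proposition 9 holds with $\lambda=A_2s$ and $w=O(c)$. We take $c=\lceil A_1(n/s)^{D-1}\rceil$ and choose $s$ in two cases.

**Case 1.** If $e<2A_2$, use (b), with $s=1$, $\lambda=0$ and $w=c$. The size is $O(n^{D-1})=O(M(n,e))$.

**Case 2.** If $e\ge2A_2$, use (a) with
$$s=\Big\lfloor\min\Big\{\frac e{2A_2},\frac n{100k}\Big\}\Big\rfloor\ge1 .$$
Then $2\lambda\le e$, and the size is $O((n/s)^{D-1})=O(M(n,e))$.

In both cases, lengthen the program to $\ell+e-1$ steps and apply part 1 of Lemma 1. ∎

**Remark 11** For $D=k=1$ and $n\ge100$, Theorem 10 shows that the optimal depth $n-1$ found by Hwang and Kang is attained with a rank independent of the length, the target and the accuracy. For $D\ge2$, a bounded rank forces the depth to exceed $\ell$ by a constant fraction as $n\to\infty$. The proof of Proposition 8 uses only locality, continuity and the number of reals kept per pixel. The obstruction therefore remains if the weights are not shared or if fixed positional encodings are supplied.

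### 4.4 The Minimum Width for the Universal Property at a Given Depth

We now bound all channels, so that the architecture has a fixed finite number of parameters. This requires an assumption on the activation function. Call a continuous $\sigma$ *rich* if, for every compact interval $J$, the three-term sums

$$y\mapsto\sum_{i=1}^3a_i\,\sigma(b_iy+d_i),\qquad a_i,b_i,d_i\in\mathbb R,$$

are dense in $C(J)$. Maiorov and Pinkus (1999) constructed a strictly increasing sigmoidal function of this kind. The following standard observation shows that the condition is generic.

**Lemma 12** *The rich functions contain a dense $G_\delta$ subset of $C(\mathbb R)$ with the topology of locally uniform convergence.*

**Proof** Fix a polynomial $P$ with rational coefficients and an integer $j\ge1$. Consider the set of $\sigma$ for which some $d$ satisfies
$$\max_{|y|\le j}|\sigma(y+d)-P(y)|<1/j.$$
This set is open. It is dense because any continuous function can be modified on a distant interval to satisfy the condition. By Baire's theorem, the intersection over all $P$ and $j$ is dense. Its members are rich by the Weierstrass theorem. ∎

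**Theorem 13** *For $0<\eta\le1$, there is a constant $A'=A'(\eta,D,k,c_x,c_y)$ with the following property. Suppose that $n\ge A'$, and that either $e\ge n^\eta$, or $D=1$ and $e\ge A'$.*

1. *For every rich activation function $\sigma$,*
$$\frac1{A'}\,M(n,e)\ \le\ w_\sigma(n,\ell+e)\ \le\ A'\,M(n,e).$$
2. *Every continuous map $f$ from a compact subset of $\mathbb R^{c_x\times\Omega}$ to $\mathbb R^{c_y\times\Omega}$ is exactly a CNN of depth $\ell+e$ and width at most $A'M(n,e)$, with a continuous activation function that depends on $f$.*

**Proof** A CNN of width $w$ has rank at most $c_xw$, so the lower bound follows from Proposition 8. For the other statements, we first show that $f=C\circ\Pi$ for a scalar program $\Pi$ of length $\ell+e-1$ and size $O_\eta(M(n,e))$.

**Case 1.** $e\ge n^\eta$. Choose a positive integer $\nu$ with $(D-1)/\nu\le\eta/2$. By part 2 of Lemma 7, there is a positive integer $A_3$, depending also on $\nu$, with the following property. Whenever $c=v^\nu$ and $v\le s$, assumption (a) of Proposition 9 holds with scalar programs, $\lambda=A_3s$ and $w=O_\nu(c)$. Put

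$$s=\Big\lfloor\min\Big\{\frac e{2A_3},\frac n{100k}\Big\}\Big\rfloor,\qquad v=\Big\lceil\big(A_1(n/s)^{D-1}\big)^{1/\nu}\Big\rceil,\qquad c=v^\nu.$$

For large $n$, the number $s$ is at least a constant multiple of $n^\eta$, while $v=O(n^{\eta/2})$. Hence $1\le v\le s$ once $n\ge A'$. We also have $2\lambda\le e$ and

$$A_1(n/s)^{D-1}\le c\le2^\nu A_1(n/s)^{D-1}=O_\eta(M(n,e)).$$

Proposition 9, followed by identity steps, gives the required program.

**Case 2.** $D=1$ and $e\ge A'$. Take $s=\nu=1$ and $c=v=\lceil A_1\rceil$. By part 2 of Lemma 7, assumption (a) holds with scalar programs and with constant $\lambda$ and $w$. It is enough to take $A'\ge\max\{2\lambda,100k\}$ and apply Proposition 9 as before.

Statement 2 now follows from part 2 of Lemma 1. For statement 1, approximate each univariate function in $\Pi$ by a three-term sum, and absorb the coefficients into the adjacent layers as in part 1 of Lemma 1. The depth is unchanged, and each channel is replaced by three. Enlarging $A'$ if necessary completes the proof. ∎

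## 5. Conclusion

For cubic grids of side $n\ge100k$, we determined up to constant factors the minimum rank of a universal zero-padded CNN at every depth, for every non-polynomial continuous activation function. The answer is governed by how much information can enter the tube of nearly shortest paths between opposite corners. For rich activation functions, the same law gives the minimum number of channels in the range of Theorem 13.

These results concern what a network can represent. The constants are large, the intermediate functions may be very irregular, and for ReLU the number of activated channels must still grow with the accuracy. We have not determined the minimum width for rich activation functions when $D\ge2$ and $e=n^{o(1)}$. The trade-off on grids with unequal sides, where opposite corners are joined by many shortest paths, is also left open, as is the trade-off for networks with dilation or pooling.
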